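\documentclass[10pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Convergence of the Behavioral Conditional Generative Model:\\
A Short Proof and a Closed-Loop Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short convergence proof for the behavioral Conditional
Generative Model (CGM) of Li and Mo, which samples $T$ future outputs of a
Linear Time-Invariant (LTI) system from a library of $N$ data windows. The
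setting is theirs: a minimal system with Gaussian noise, nondegenerate in the
measurements, recorded under a stabilizing linear controller with
nondegenerate white excitation. Their main theorem asserts that the mean
coefficient and the covariance of the CGM converge almost surely, at the rate
$o(N^{-1/2+\epsilon})$, to those of a Kalman predictor. We compute both limits
by completing a square, and obtain the rate $o(N^{-1/2}\log N)$. This proves
the theorem when the first $T-1$ Markov parameters of the controller vanish,
as for open-loop data or $T=1$, and shows that it is false for every other
controller. We also prove that the asserted conclusion holds for all
controllers in this setting if the CGM is applied one time step at a time.
Finally, we give a short proof of their second theorem: under stabilizability
from the process noise, the Kalman predictor forgets a nondegenerate prior
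exponentially fast.
\end{abstract}

\section{Introduction}
Behavioral models predict the response of a Linear Time-Invariant (LTI) system
directly from recorded trajectories. Without noise, Willems'
lemma~\cite{willems} makes such predictions exact. With noise, the object to
be predicted is a distribution, and the natural benchmark is the one computed
by a Kalman filter (KF) that knows the system.

Li and Mo~\cite{limo} sample future outputs by taking random linear
combinations of recorded trajectories, and call the result a behavioral
Conditional Generative Model (CGM). Their main
result~\cite[Theorem~4]{limo} states that the generated distribution converges
to the KF prediction as the library grows, for data collected under any
stabilizing linear controller with white excitation. The proof imports a
covariance estimate from~\cite{liu}, establishes an almost sure rank property
in a separate appendix, and projects out the controller state. It then
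identifies the limit by an induction through the time and measurement updates
of the KF. A second result~\cite[Theorem~6]{limo} bounds the effect of using
only a finite past.

Several earlier results are close to this one. For open-loop data, the mean of
the CGM is the subspace predictor~\cite{spc}, whose relation to a
non-steady-state KF goes back to Van Overschee and De Moor~\cite{n4sid}. Sasfi
et al.~\cite{sasfi25,sasfi26} obtain a mean and a covariance of the same form
by Gaussian conditioning of the sample covariance. For closed-loop data,
subspace methods are known to be biased~\cite{ljungmck,dinkla}. Moffat et
al.~\cite{bias} express the bias of the mean through the correlation between
inputs and innovations. One-step regressions avoid it~\cite{ljungmck}, and the
Transient Predictor~\cite{transient} chains such regressions into a consistent
multi-step mean. The CGM seeks to remove the influence of the controller in
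another way, by constraining its initial state. We show that this is not
enough in general.

Our proof works with the \emph{inverse} covariance of one data window. The
equations of the loop split this quadratic form into a plant term and a
controller term. The plant term is the exponent of the open-loop output
density, so it contains the KF prediction by definition. Completing a square
then gives both limits, with no filter recursion, no induction and no separate
rank argument. The splitting is a finite-window form of the familiar
factorization of a closed-loop likelihood, which underlies direct closed-loop
identification~\cite{forssell}. From~\cite{limo} we keep two standard steps:
viewing the windows as outputs of a stable system, and passing a rate through
a smooth map.

Under the assumptions of Section~\ref{sec:problem}, the contributions are as
follows.
\begin{itemize}
\item We prove \cite[Theorem~4]{limo} in every case in which it is true,
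namely when the first $T-1$ Markov parameters of the controller vanish. It
cannot be proved as stated: for every other controller both of its limits are
wrong. The same short argument gives the correct ones
(Theorem~\ref{thm:main}).
\item We recover the full conclusion of \cite[Theorem~4]{limo}, with no
condition on the Markov parameters, for a modified sampler that uses the same
data and draws one output at a time (Corollary~\ref{cor:seq}).
\item We prove \cite[Theorem~6]{limo}, which assumes that $(A,Q^{1/2})$ is
stabilizable and that the priors are nondegenerate, by a single Gaussian
conditioning (Theorem~\ref{thm:gap}).
\end{itemize}

\subsubsection*{Paper Structure}
Sections~\ref{sec:problem} and~\ref{sec:cgm} describe the data and the
samplers. Section~\ref{sec:analysis} states the results,
Section~\ref{sec:nongauss} treats non-Gaussian noise, and
Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is
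Appendix~\ref{app:main}.

\subsubsection*{Notations}
We write $\col$ for vertical stacking, $X^\dagger$ for the pseudoinverse,
$\|\cdot\|$ for the $2$-norm, and $\|a\|_X^2=a^\top Xa$. A matrix is stable if
its spectral radius is less than one. We set $r_N=N^{-1/2}\log N$, so that
$r_N=o(N^{-1/2+\epsilon})$ for every $\epsilon>0$. References to~\cite{limo}
are to the version of November 2025.

\section{Problem Formulation}\label{sec:problem}
The system is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
where $(A,B,C)$ is minimal, and $w_t\sim\N(0,Q)$ and $v_t\sim\N(0,R)$ are
i.i.d.\ with $Q\succeq0$ and $R\succ0$. Fix $T_{ini},T\ge1$ and let
$L=T_{ini}+T$. A window $u=u_{1:L}$, $y=y_{1:L}$ is split into its first
$T_{ini}$ samples $u_{ini},y_{ini}$ and its last $T$ samples $u_f,y_f$. The
task is to predict $y_f$ from
\[
z=\col(u_{ini},y_{ini},u_f).
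\]

To define the benchmark, let the inputs be \emph{prescribed} and let
$x_1\sim\N(\mu,P)$ be independent of the noise. The KF computes the
conditional law of $x_{T_{ini}+1}$ given $y_{ini}$, which we write as
\[
\N\big(\hat\theta(P)\col(u_{ini},y_{ini})+\hat\psi(P)\mu,\ P^-(P)\big).
\]
By~\eqref{eq:plant}, $y_f=O_fx_{T_{ini}+1}+H_fu_f+n_f$, where
$O_f=\col(C,\dots,CA^{T-1})$, the matrix $H_f$ is strictly block lower
triangular, and $n_f$ is a linear function of the noise after time $T_{ini}$.
Hence the conditional law of $y_f$ given $y_{ini}$ is
$\N(\eta_f(P)z+O_f\hat\psi(P)\mu,\ \mathcal Y_f(P))$, with
\begin{equation}\label{eq:kf}
\eta_f(P)=\begin{bmatrix}O_f\hat\theta(P)&H_f\end{bmatrix},\qquad
\mathcal Y_f(P)=O_fP^-(P)O_f^\top+\Cov(n_f)\succ0 .
\end{equation}
These are the matrices denoted by the same symbols in~\cite{limo}.

\subsection{Trajectory Library}
\begin{assumption}[Controller]\label{as:ctrl}
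The recorded inputs are produced by
\begin{equation}\label{eq:ctrl}
\phi_{t+1}=A_c\phi_t+B_cy_t,\qquad u_t=C_c\phi_t+\nu_t,
\end{equation}
where $(A_c,B_c,C_c)$ is minimal, $\nu_t\sim\N(0,R_c)$ is i.i.d.\ with
$R_c\succ0$, and
$A_{cl}=\left[\begin{smallmatrix}A&BC_c\\B_cC&A_c\end{smallmatrix}\right]$ is
stable. With $s_t=\col(x_t,\phi_t)$, the vector $s_1$ and the sequences
$w,v,\nu$ are mutually independent, and $\E\|s_1\|^4<\infty$.
\end{assumption}
Open-loop data, $u_t=\nu_t$, correspond to a controller of dimension zero.

\begin{assumption}[Library]\label{as:lib}
The library consists of $N$ windows of length $L$, of one of two kinds.
\begin{enumerate}
\item The windows are i.i.d.\ trajectories, and $s_1$ has mean zero and
covariance $\Pi\succ0$.
\item The windows start at times $1,\dots,N$ of a single trajectory. In this
case $\Pi=\lim_{t\to\infty}\E(s_ts_t^\top)$.
\end{enumerate}
\end{assumption}
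These assumptions cover both libraries of~\cite{limo}, where the initial
states are Gaussian. We do not need to assume persistency of excitation.
Appendix~\ref{app:main} shows that $\Pi\succ0$ in the second case too.
Partitioning $\Pi$ according to $(x,\phi)$, we define, as in~\cite{limo},
\begin{equation}\label{eq:Sigma}
\Sigma=\Pi_{xx}-\Pi_{x\phi}\Pi_{\phi\phi}^{-1}\Pi_{\phi x}\succ0 .
\end{equation}

Each window supplies a column $\vartheta=\col(\phi_1,z,y_f)$, with time
counted from the start of the window. The $N$ columns form a matrix
$\col(\Xi,Y_f)$, where $\Xi$ holds the rows of $(\phi_1,z)$ and $Y_f$ those of
$y_f$.

\section{Conditional Generative Model}\label{sec:cgm}
Given $z$, the CGM of~\cite{limo} draws $\beta\sim\N(0,I_N/N)$ and returns
\[
\bar y_f=Y_f\big(\Xi^\dagger\col(0,z)+(I-\Xi^\dagger\Xi)\beta\big).
\]
Since $I-\Xi^\dagger\Xi$ is an orthogonal projection, the law of $\bar y_f$
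given $z$ and the library is $\N(\Theta_f^{(N)}z,\Sigma_f^{(N)})$, where
\begin{equation}\label{eq:cgm}
\Theta_f^{(N)}=Y_f\Xi^\dagger\col(0,I),\qquad
\Sigma_f^{(N)}=\tfrac1NY_f(I-\Xi^\dagger\Xi)Y_f^\top .
\end{equation}

We also consider a \emph{sequential CGM}. For $T_{ini}<t\le L$, cutting every
window after its $t$-th sample gives a library with horizons $(t-1,1)$ in
place of $(T_{ini},T)$. Let $\theta_t^{(N)}$ and $\Lambda_t^{(N)}$ be the two
matrices~\eqref{eq:cgm} for that library. The sequential CGM sets
$\bar y_{1:T_{ini}}=y_{ini}$ and draws, in increasing order of $t$,
\begin{equation}\label{eq:seq}
\bar y_t\sim\N\big(\theta_t^{(N)}\col(u_{1:t-1},\bar y_{1:t-1},u_t),\
\Lambda_t^{(N)}\big).
\end{equation}
This applies the idea of the Transient Predictor~\cite{transient} to the CGM.
It needs no parameters of the system or of the controller.

\section{Performance Analysis}\label{sec:analysis}
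We first let $N\to\infty$ with the horizons fixed, and then let
$T_{ini}\to\infty$.

\subsection{Convergence of the Generated Distribution}
The assertion of \cite[Theorem~4]{limo} is that, for every $\epsilon>0$,
almost surely,
\begin{equation}\label{eq:claim}
\Theta_f^{(N)}=\eta_f(\Sigma)+o(N^{-1/2+\epsilon}),\qquad
\Sigma_f^{(N)}=\mathcal Y_f(\Sigma)+o(N^{-1/2+\epsilon}).
\end{equation}
Let $\mathcal F$ be the $L\times L$ block matrix whose $(i,j)$ block is
$C_cA_c^{i-j-1}B_c$ for $i>j$ and zero otherwise. Write its last $T$ block
rows as $[F_p\ \ F]$, where $F$ has $T$ block columns. Thus $F$ describes the
feedback from $y_f$ to $u_f$, and
\[
F=0\quad\Longleftrightarrow\quad C_cA_c^jB_c=0\ \text{ for }0\le j\le T-2 .
\]
Let $R_\nu=I_T\otimes R_c$, and define $D$ by $Dz=u_f-F_py_{ini}$.

\begin{theorem}[Limit of the CGM]\label{thm:main}
Under Assumptions~\ref{as:ctrl} and~\ref{as:lib}, almost surely
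\[
\Theta_f^{(N)}=\Theta_\infty+o(r_N),\qquad
\Sigma_f^{(N)}=\Sigma_\infty+o(r_N),
\]
where
\begin{equation}\label{eq:limit}
\Sigma_\infty^{-1}=\mathcal Y_f(\Sigma)^{-1}+F^\top R_\nu^{-1}F,\qquad
\Theta_\infty=\eta_f(\Sigma)
+\Sigma_\infty F^\top R_\nu^{-1}\big(D-F\eta_f(\Sigma)\big).
\end{equation}
If $F=0$, in particular for open-loop data or for $T=1$,
then~\eqref{eq:claim} holds. If $F\ne0$, then
$\Theta_\infty\ne\eta_f(\Sigma)$ and $\Sigma_\infty\ne\mathcal Y_f(\Sigma)$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}[A counterexample to~\eqref{eq:claim}]
Take scalar signals with $A=A_c=0$, $B=C=B_c=Q=R=R_c=1$, $C_c=1/2$,
$T_{ini}=1$ and $T=2$. Both realizations are minimal, and $A_{cl}$ has
eigenvalues $\pm1/\sqrt2$. Here $y_2=u_1+e$ with $e=w_1+v_2$, so the KF
predicts $y_2\sim\N(u_1,2)$. In the library, however,
$u_3-u_1/2=e/2+\nu_3$, and $(e,\nu_3)$ is independent of
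$(\phi_1,u_1,y_1,u_2)$. Regressing $e$ on $e/2+\nu_3$ gives the coefficient
$2/3$ and the residual variance $4/3$. In the limit the CGM therefore
generates $\bar y_2\sim\N(\frac23(u_1+u_3),\frac43)$, in agreement
with~\eqref{eq:limit}.
\end{remark}

\begin{remark}
The argument of~\cite{limo} fails at the end of its Appendix~II, in the
passage from the state estimate to the $T$-step prediction. That step treats
$u_f$ as carrying no information about the prediction error, whereas under
feedback $u_f$ is a noisy measurement of $Fy_f$. The resulting excess
precision $F^\top R_\nu^{-1}F$ makes the CGM overconfident, and it does not
depend on $T_{ini}$.
\end{remark}

Since $F=0$ whenever $T=1$, sampling one step at a time removes the bias.

\begin{corollary}[Limit of the sequential CGM]\label{cor:seq}
Under Assumptions~\ref{as:ctrl} and~\ref{as:lib}, the output
of~\eqref{eq:seq}, given $z$ and the library, has a law
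$\N(\Theta_{seq}^{(N)}z,\Sigma_{seq}^{(N)})$. Whether or not $F=0$, almost
surely
\[
\Theta_{seq}^{(N)}=\eta_f(\Sigma)+o(r_N),\qquad
\Sigma_{seq}^{(N)}=\mathcal Y_f(\Sigma)+o(r_N).
\]
\end{corollary}
The proof is in Appendix~\ref{app:seq}.

\subsection{Gap with the Optimal KF}
The law $\N(\eta_f(\Sigma)z,\mathcal Y_f(\Sigma))$ is the prediction of a KF
with the prior $\N(0,\Sigma)$ for $x_1$. A filter that has also seen the data
before time $1$ differs from it only in the prior. The next result, which is
\cite[Theorem~6]{limo}, bounds the effect of this difference.

\begin{theorem}[Forgetting of the prior]\label{thm:gap}
Suppose that $(A,Q^{1/2})$ is stabilizable. There is $\rho\in(0,1)$ such that,
for all fixed $P,P'\succ0$, as $T_{ini}\to\infty$,
\[
\|\eta_f(P)-\eta_f(P')\|+\|O_f\hat\psi(P')\|
+\|\mathcal Y_f(P)-\mathcal Y_f(P')\|=o(\rho^{T_{ini}}).
\]
\end{theorem}
The proof is in Appendix~\ref{app:gap}. With $P=\Sigma$, the theorem applies
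to the limit of the CGM when $F=0$, and to the limit of the sequential CGM for
every $F$.

\section{Extension to Non-Gaussian Noise}\label{sec:nongauss}
The matrices~\eqref{eq:kf} depend on the noise only through $Q$ and $R$, so we
keep the same matrices as the benchmark for other noise laws.

\begin{proposition}
Theorem~\ref{thm:main} and Corollary~\ref{cor:seq} remain true if the Gaussian
laws of $w_t,v_t,\nu_t$ in the library are replaced by any laws with mean
zero, the same covariances, and finite fourth moments.
\end{proposition}
\begin{proof}
The library enters the proofs only through~\eqref{eq:WN}. Its derivation needs
only fourth moments, and its limit depends only on second moments.
\end{proof}
The extension in \cite[Section~V]{limo} is stated with second moments only. We
claim no rate under that hypothesis.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:ctrl} and~\ref{as:lib}, the limit of the behavioral
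CGM can be read off from the inverse covariance of one data window. It is the
KF prediction exactly when the controller that collected the data has no
feedback path within the prediction horizon. The sequential CGM reaches the KF
prediction without this restriction, from the same data and with the same rate
bound.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\vartheta_1,\dots,\vartheta_N$ be the columns of the library, and let
$W^{(N)}=\frac1N\sum_{t\le N}\vartheta_t\vartheta_t^\top$. Let $W$ be the
covariance of $\vartheta=\col(\phi_1,z,y_f)$ in a \emph{reference window},
that is, one run of~\eqref{eq:plant} and~\eqref{eq:ctrl} from
$s_1\sim\N(0,\Pi)$.

\subsection{Convergence of $W^{(N)}$}
The following estimate is of a standard type (compare~\cite{liu}). Its proof
uses two textbook facts~\cite[Chapter~12]{williams}. First, a martingale
bounded in $L^2$ converges almost surely. Second, if $0<b_t\uparrow\infty$ and
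$\sum_td_t/b_t$ converges, then $\sum_{t\le N}d_t=o(b_N)$ (Kronecker's lemma).

\begin{lemma}\label{lem:rate}
Let $\sigma_{t+1}=\mathcal A\sigma_t+\omega_t$, where $\mathcal A$ is stable
and the $\omega_t$ are i.i.d., centered and independent of $\sigma_1$. Suppose
that $\sigma_1$ and $\omega_1$ have finite fourth moments, and let
$\Gamma=\lim_t\E(\sigma_t\sigma_t^\top)$. Then
$\frac1N\sum_{t\le N}\sigma_t\sigma_t^\top=\Gamma+o(r_N)$ almost surely.
\end{lemma}
\begin{proof}
By stability, $\Gamma$ exists and
$\Gamma=\mathcal A\Gamma\mathcal A^\top+\Cov(\omega_1)$. Since
$\sum_j\|\mathcal A^j\|<\infty$, Minkowski's inequality bounds $\sigma_t$ in
$L^4$. Thus $X_t=\sigma_t\sigma_t^\top-\Gamma$ is bounded in $L^2$, and
$d_t=X_{t+1}-\mathcal AX_t\mathcal A^\top$ is a martingale difference sequence
bounded in $L^2$.

Put $b_t=\sqrt t\log(t+1)$, so that $\sum_tb_t^{-2}<\infty$. The two facts
above give $\sum_{t\le N}d_t=o(b_N)$ almost surely. Also $X_{N+1}=o(b_N)$
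almost surely, because $\E\sum_t\|X_{t+1}\|^2/b_t^2<\infty$. Hence
$U_N=\sum_{t\le N}X_t$ satisfies
\[
U_N-\mathcal AU_N\mathcal A^\top=\sum_{t\le N}d_t+X_1-X_{N+1}=o(b_N).
\]
The linear map $U\mapsto U-\mathcal AU\mathcal A^\top$ is invertible by
stability, so $U_N=o(b_N)$.
\end{proof}

Let $\xi_t=\col(w_t,v_t,\nu_t)$. For a single trajectory, $\vartheta_t$ is a
fixed linear function of $\sigma_t=\col(s_t,\xi_t,\dots,\xi_{t+L-1})$. The
lemma applies with $\omega_t=\col(0,\xi_{t+L})$ and a block triangular
$\mathcal A$, whose diagonal blocks are $A_{cl}$ and a nilpotent shift. For
independent trajectories, let $\sigma_t$ be the vector
$\col(s_1,\xi_1,\dots,\xi_L)$ of the $t$-th trajectory, and take
$\mathcal A=0$. In both cases $\Gamma=\diag(\Pi,I_L\otimes\Cov(\xi_1))$, as in
the reference window. Therefore
\begin{equation}\label{eq:WN}
W^{(N)}=W+o(r_N)\quad\text{almost surely.}
\end{equation}

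\subsection{The inverse of $W$}
We first check that $\Pi\succ0$ for a single trajectory. With
$B_{cl}=\diag(B,B_c)$,
\[
\Pi=A_{cl}\Pi A_{cl}^\top+B_{cl}\diag(R_c,R)B_{cl}^\top+\diag(Q,0),\qquad
A_{cl}=\diag(A,A_c)+B_{cl}\begin{bmatrix}0&C_c\\C&0\end{bmatrix}.
\]
The pair $(\diag(A,A_c),B_{cl})$ is controllable, and state feedback preserves
controllability. So $\Pi$ dominates a positive definite controllability
Gramian.

In the reference window, put $M=\Pi_{x\phi}\Pi_{\phi\phi}^{-1}$. Then
$x_1-M\phi_1$ has covariance $\Sigma$ and is uncorrelated with $\phi_1$.
Stacking~\eqref{eq:plant} and~\eqref{eq:ctrl} over the window gives
\[
y=\mathcal Ox_1+\mathcal Hu+\mathcal Gw+v,\qquad
u=\mathcal O_c\phi_1+\mathcal Fy+\nu,
\]
where $\mathcal O,\mathcal H,\mathcal G$ depend only on the system and
$\mathcal O_c$ only on the controller. Let
\[
e=\mathcal O(x_1-M\phi_1)+\mathcal Gw+v,\qquad
S=\Cov(e)\succeq I_L\otimes R\succ0 .
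\]
The vectors $\phi_1,e,\nu$ are mutually uncorrelated, and
\[
\col(\phi_1,e,\nu)
=\col\big(\phi_1,\ y-\mathcal Hu-\mathcal OM\phi_1,\
u-\mathcal Fy-\mathcal O_c\phi_1\big)=J\vartheta,
\]
where the last equality defines a \emph{square} matrix $J$. Hence
$JWJ^\top=\diag(\Pi_{\phi\phi},S,I_L\otimes R_c)\succ0$. This forces $J$ and
$W$ to be invertible, and
$W^{-1}=J^\top\diag(\Pi_{\phi\phi},S,I_L\otimes R_c)^{-1}J$. In particular,
for all deterministic $u$ and $y$,
\begin{equation}\label{eq:split}
\|\col(0,z,y_f)\|_{W^{-1}}^2
=\|y-\mathcal Hu\|_{S^{-1}}^2+\|u-\mathcal Fy\|_{I_L\otimes R_c^{-1}}^2 .
\end{equation}

\subsection{Mean, covariance, and the relation to the KF}
For $X\succ0$ in $2\times2$ block form, with second block of the size of
$y_f$, let $\mathsf m(X)=X_{21}X_{11}^{-1}$ and
$\mathsf s(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}$. Completing the square gives
\begin{equation}\label{eq:square}
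\|\col(a,b)\|_{X^{-1}}^2
=\|a\|_{X_{11}^{-1}}^2+\|b-\mathsf m(X)a\|_{\mathsf s(X)^{-1}}^2 .
\end{equation}
In particular, if $\col(a,b)\sim\N(0,X)$, then $b$ given $a$ has the law
$\N(\mathsf m(X)a,\mathsf s(X))$.

Since $W\succ0$, \eqref{eq:WN} shows that almost surely $W^{(N)}\succ0$ for
all large $N$. Then $\Xi^\dagger=\Xi^\top(\Xi\Xi^\top)^{-1}$,
and~\eqref{eq:cgm} reads $\Theta_f^{(N)}=\mathsf m(W^{(N)})\col(0,I)$ and
$\Sigma_f^{(N)}=\mathsf s(W^{(N)})$. The maps $\mathsf m$ and $\mathsf s$ are
smooth near $W$. So~\eqref{eq:WN} gives the stated rates, with
\[
\Theta_\infty=\mathsf m(W)\col(0,I),\qquad \Sigma_\infty=\mathsf s(W).
\]

To identify these limits, write $\eta=\eta_f(\Sigma)$ and
$\mathcal Y=\mathcal Y_f(\Sigma)$. For prescribed inputs and
$x_1\sim\N(0,\Sigma)$, we have $y-\mathcal Hu\sim\N(0,S)$, and the conditional
law of $y_f$ given $y_{ini}$ is $\N(\eta z,\mathcal Y)$ by definition.
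Apply~\eqref{eq:square} to $W$ and to $S$ in~\eqref{eq:split}. The first
$T_{ini}$ blocks of $u-\mathcal Fy$ do not involve $y_f$, and the remaining
ones equal $Dz-Fy_f$. We obtain, for all $z$ and $y_f$,
\[
\|y_f-\Theta_\infty z\|_{\Sigma_\infty^{-1}}^2
=\|y_f-\eta z\|_{\mathcal Y^{-1}}^2+\|Dz-Fy_f\|_{R_\nu^{-1}}^2+c(z),
\]
where $c(z)$ does not depend on $y_f$. The terms that are quadratic and linear
in $y_f$ give
\[
\Sigma_\infty^{-1}=\mathcal Y^{-1}+F^\top R_\nu^{-1}F,\qquad
\Sigma_\infty^{-1}\Theta_\infty=\mathcal Y^{-1}\eta+F^\top R_\nu^{-1}D,
\]
which is~\eqref{eq:limit}. If $F=0$, the limits are $\eta$ and $\mathcal Y$.

If $F\ne0$, then $F^\top R_\nu^{-1}F\ne0$, so $\Sigma_\infty\ne\mathcal Y$.
Moreover, the block of $\Theta_\infty-\eta$ that multiplies $u_f$ is
$\Sigma_\infty F^\top R_\nu^{-1}(I-FH_f)$. It is nonzero because $I-FH_f$ is
unit lower triangular, hence invertible. \qed

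\section{Proof of Corollary~\ref{cor:seq}}\label{app:seq}
Stacking~\eqref{eq:seq} gives $\bar y_f=\mathsf Az+\mathsf B\bar y_f+\delta$
with $\delta\sim\N(0,\Lambda)$. Here $\mathsf A$ and $\mathsf B$ are made of
blocks of the $\theta_t^{(N)}$, the matrix $\mathsf B$ is strictly block lower
triangular, and $\Lambda$ is block diagonal with blocks $\Lambda_t^{(N)}$.
Thus $\bar y_f$ is Gaussian, with
\[
\Theta_{seq}^{(N)}=(I-\mathsf B)^{-1}\mathsf A,\qquad
\Sigma_{seq}^{(N)}=(I-\mathsf B)^{-1}\Lambda(I-\mathsf B)^{-\top}.
\]
As $(I-\mathsf B)^{-1}=\sum_{j<T}\mathsf B^j$, both matrices are polynomials
in the entries of the $\theta_t^{(N)}$ and $\Lambda_t^{(N)}$.

Each truncated library satisfies Assumption~\ref{as:lib} with the same $\Pi$,
and has prediction horizon one. By Theorem~\ref{thm:main}, $\theta_t^{(N)}$
and $\Lambda_t^{(N)}$ converge almost surely, at the rate $o(r_N)$, to the
parameters of the law of $y_t$ given $y_{1:t-1}$, for prescribed inputs and
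$x_1\sim\N(0,\Sigma)$. With these limiting parameters, the chain rule shows
that~\eqref{eq:seq} samples from the law of $y_f$ given $y_{ini}$, which is
$\N(\eta_f(\Sigma)z,\mathcal Y_f(\Sigma))$. Polynomials are locally Lipschitz,
so the rate is preserved. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
We condition on the residuals of the steady-state filter. This is the
classical device for changing the initial condition of a KF~\cite{ksh}.

We use the following fact~\cite[Chapter~4]{am}. If $(A,C)$ is detectable,
$(A,Q^{1/2})$ is stabilizable and $R\succ0$, then the Riccati recursion for
the prediction covariance has a fixed point $P_*\succeq0$ for which
$\bar A=A-K_*C$ is stable, where $K_*=AP_*C^\top(CP_*C^\top+R)^{-1}$.

Let $k=T_{ini}$, let the inputs be prescribed, and define
\[
x^*_1=0,\qquad x^*_{t+1}=\bar Ax^*_t+Bu_t+K_*y_t,\qquad
\varepsilon_t=y_t-Cx^*_t .
\]
Then $x^*_{k+1}=\theta_*\col(u_{ini},y_{ini})$ and
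$\varepsilon=\varepsilon_{1:k}=E\col(u_{ini},y_{ini})$, for matrices
$\theta_*$ and $E$ that do not depend on the prior. The vectors $\varepsilon$
and $y_{ini}$ determine each other. The error $\chi_t=x_t-x^*_t$ obeys
$\chi_{t+1}=\bar A\chi_t+w_t-K_*v_t$ with $\chi_1=x_1$, and
$\varepsilon_t=C\chi_t+v_t$. Hence, with
$\bar O=\col(C,\dots,C\bar A^{k-1})$,
\[
\col(\chi_{k+1},\varepsilon)=\col(\bar A^k,\bar O)\,x_1
+\text{a fixed linear function of }(w,v).
\]

For the prior $\N(0,P_*)$ this filter is the KF. Its innovations are then
white and orthogonal to its error, so $\col(\chi_{k+1},\varepsilon)$ has
covariance $\diag(P_*,V_*)$, where $V_*=I_k\otimes(CP_*C^\top+R)$. For the
prior $\N(\mu,P)$, with $\Delta=P-P_*$, it therefore has mean
$\col(\bar A^k,\bar O)\mu$, and
\[
\Cov(\chi_{k+1})=P_*+\bar A^k\Delta(\bar A^k)^\top,\qquad
\Cov(\chi_{k+1},\varepsilon)=\bar A^k\Delta\bar O^\top,\qquad
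\Cov(\varepsilon)=V=V_*+\bar O\Delta\bar O^\top .
\]
Since $P\succ0$, there is $c\in(0,1]$ with $P\succeq cP_*$. The matrix
$V_*-\bar OP_*\bar O^\top$ is the covariance of the noise part of
$\varepsilon$, so
\[
V=\bar OP\bar O^\top+(V_*-\bar OP_*\bar O^\top)
\succeq cV_*\succeq c\,(I_k\otimes R).
\]
Put $G=\Delta\bar O^\top V^{-1}$. Conditioning
$x_{k+1}=x^*_{k+1}+\chi_{k+1}$ on $\varepsilon$ gives
\[
\hat\theta(P)-\theta_*=\bar A^kGE,\qquad
\hat\psi(P)=\bar A^k(I-G\bar O),\qquad
P^-(P)-P_*=\bar A^k(I-G\bar O)\Delta(\bar A^k)^\top .
\]

Let $\kappa=\sum_{j\ge0}\|C\bar A^j\|<\infty$. Then $\|\bar O\|\le\kappa$, and
Young's convolution inequality gives $\|E\|\le1+\kappa\|[B\ \ K_*]\|$. So
$\bar O$, $E$ and $G$ are bounded uniformly in $k$. The three matrices in the
last display are thus $o(\rho^k)$ for any $\rho$ strictly between the spectral
radius of $\bar A$ and $1$. Applying this to $P$ and $P'$ and substituting
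in~\eqref{eq:kf} proves the theorem. \qed

\end{document}
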